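# Refugee Housing with Few Inhabitants: A Faster Algorithm and Conditional Near-Linear Lower Bounds on the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous refugee housing problem of Knop and Schierreich, refugees are placed on the empty vertices of an $n$-vertex graph so that each of $k$ inhabitants approves the number of refugees next door. The known algorithm has exponent $k+O(1)$, and the known lower bound excludes exponents $o(\sqrt k)$ under the Exponential-Time Hypothesis (ETH). We improve both bounds without assuming ETH.

For fixed $k$ and $\varepsilon>0$, we solve the problem in time $O(n^{(\omega/2)\lceil k/3\rceil+\varepsilon})$, where $\omega$ is the matrix multiplication exponent. The optimal exponent is $\Omega(k/\log k)$ if Set Cover needs time exponential in the number of elements, or Directed Hamiltonian Cycle in the number of vertices. Both bounds also hold for the vertex cover number. Finally, if 3-SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$, then for no $\delta>0$ does time $2^{\mathrm{poly}(k)}n^{O(k^{1-\delta})}$ suffice to satisfy even a constant fraction of the inhabitants of a yes-instance.

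## 1 Introduction

At the end of 2024, more than 120 million people were living in forced displacement [1]. Most algorithmic work on the subject concerns the choice of a community for each family [2, 3]. Once that choice is made, the newcomers still need homes, and their integration depends on the people next door.

Knop and Schierreich [4] modelled this second step on a graph whose vertices are houses. In their problem Anonymous Refugees Housing (ARH), each inhabitant lists the numbers of neighboring refugees that she accepts. They showed that ARH is NP-complete, and that it is W[1]-hard and in XP for the number $k$ of inhabitants. Their algorithm tries up to $(n+1)^k$ vectors of refugee counts. Their lower bound, a reduction from Multicolored Clique, excludes time $f(k)n^{o(\sqrt k)}$ under ETH. The same two bounds hold for the vertex cover number.

This leaves a quadratic gap in the exponent. Moreover, ETH has recently been reported to be false [5, 6], so lower bounds need a different footing. The reduction of [4] still gives exponent $\Omega(\sqrt k)$ if finding a $k$-clique takes time $n^{\Omega(k)}$.

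### 1.1 Our Contribution

Let $E_H(k)$ be the optimal exponent of $n$ for ARH with at most $k$ inhabitants. Table 1 summarizes our bounds. Hypothesis A says that Set Cover (in the number of elements) or Directed Hamiltonian Cycle (in the number of vertices) needs exponential time. Hypothesis B says that 3-SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$. Both are consequences of ETH, and to our knowledge neither has been refuted.

| | Knop and Schierreich [4] | This paper |
|---|---|---|
| Upper bound | $k+O(1)$ | $\frac\omega2\lceil k/3\rceil$ (Thm. 3.13) |
| Lower bound | not $o(\sqrt k)$, under ETH | $\Omega(k/\log k)$, under A (Thm. 3.9) |
| Satisfying a constant fraction of inhabitants | not studied | not $O(k^{1-\delta})$ with prefactor $2^{\mathrm{poly}(k)}$, under B (Thm. 4.2) |

*Table 1. Exponents of $n$ for $k$ inhabitants. The first two rows also apply to vertex cover number $k$.*

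The bound $\omega<2.372$ [7] gives $E_H(k)<0.396k+1$. The bound $\omega\le 9/4$ announced in [8] would give $3k/8+O(1)$.

We also characterize $E_H(k)$ unconditionally. Up to a constant factor, it equals the exponent of filling a $k\times k$ grid whose rows and columns must come from given lists (Theorem 3.14). The main step compares the $k^2$ cells of two matrices using only $O(k)$ inhabitants, who together check a Hadamard transform of the difference.

Under Hypothesis A, a factor $O(\log k)$ still separates our bounds. We do not improve the exponent $\sqrt k$ under the hardness of Clique alone.

### 1.2 Related Work

Schierreich [9] studied ARH with preferences that are upper bounds. The lower bound of Bringmann, Dürr, and Węgrzycki [10] for Bin Packing can be combined with a reduction in [4] for tree-width. That reduction creates inhabitants for every item, so it does not bound $E_H(k)$. As in [10], we let disjoint pairs of gadgets share digits of a number.

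Marx's theorem [11] and the gadget of [4] give exponent $k/\log k$ under ETH itself. Starting from Hypothesis A already costs one logarithm, and our Hadamard construction avoids paying a second one for routing. The balanced splitting of covers and cycles follows [12, 13, 14]. Almost-linear exponents for approximating Clique and constraint satisfaction were obtained under ETH in [15]. Our amplification adapts derandomized products [16].

Our algorithm combines several known ideas. Gutin et al. [17] simplify solutions by cancelling cycles in a related factor problem. Prefixes turn inequalities into equations in [18]. Three-way splitting with matrix multiplication comes from [19, 20], and the factor $\omega/2$ appears in Dorn's work on branch-width [21]. The structure of three subspaces is classical; see [22] for its analogue for stabilizer states.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$ and $[i]_0=[i]\cup\{0\}$. Logarithms are binary. Algorithms are deterministic and run on a word RAM. The notation $O_k(\cdot)$ hides factors that depend only on $k$.

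### 2.1 Refugee Housing

An instance of ARH consists of a *topology* $G=(V,E)$ with $n=|V|$, refugees $R$, inhabitants $I$, an injective assignment $\iota\colon I\to V$, and a non-empty *approval set* $A_h\subseteq[\deg\iota(h)]_0$ for each $h\in I$. Vertices outside $\iota(I)$ are *empty*. A *housing* is a set $\pi$ of $|R|$ empty vertices. It *satisfies* $h$ if $|N_G(\iota(h))\cap\pi|\in A_h$. The question is whether some housing is *inhabitant-respecting*, that is, satisfies all inhabitants.

Only edges between an occupied and an empty vertex matter. It therefore suffices to read the adjacency lists of the inhabitants. We define $E_H(k)$ as the infimum of all $c\ge1$ such that instances with $|I|\le k$ can be decided in time $O_k(n^c)$.

### 2.2 Hypotheses and Tools

The following assumptions are both implied by ETH [23]. Assumptions of the second kind are discussed in [6].

**Hypothesis A.** There is $\sigma>0$ such that at least one of the following problems cannot be solved in time $2^{\sigma N}$ times a polynomial in the input length: Set Cover with $N$ elements, or Directed Hamiltonian Cycle with $N$ vertices.

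**Hypothesis B.** For no $\delta>0$ can 3-SAT with $M$ clauses be solved in time $O(2^{M^{1-\delta}})$.

Section 4 uses two published results.

**Theorem 2.1** (Dinur [24], with the degree reduction of [25]). *There are constants $d,\eta>0$ and a polynomial-time map with the following property. It turns a 3-CNF formula with $M$ clauses into one with $N\le M\operatorname{polylog}M$ variables, each occurring at most $d$ times. Satisfiability is preserved. If the input is unsatisfiable, then every assignment violates at least $\eta N$ clauses of the output.*

**Theorem 2.2** (Erdős [26]). *A uniformly random subfamily of $m$ non-zero rational vectors sums to zero with probability at most $1/\sqrt m$.*

Erdős proved this for numbers, and a generic projection gives the form above. We also use the standard fact that two $m\times m$ matrices of polynomials with degree below $d$ and coefficients in $\{0,1\}$ can be multiplied over $\mathbb Z$ in time $m^{\omega+\varepsilon}d\operatorname{polylog}(md)$, for every fixed $\varepsilon>0$.

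### 2.3 Structural Parameters

After irrelevant edges are deleted, the occupied vertices form a vertex cover. Conversely, suppose that $G$ has a vertex cover of size $k$, which can be found in time $O_k(n)$. As in [4], guess which empty vertices of the cover receive refugees. This decides whether the inhabitants outside the cover are satisfied. If they are, delete them and the empty vertices of the cover, and shift $|R|$ and the remaining approval sets accordingly. We obtain at most $2^k$ instances with at most $k$ inhabitants. Hence $E_H(k)$ is also the optimal exponent for vertex cover number at most $k$.

## 3 Anonymous Preferences

We first prove the lower bound and then give the algorithm. The reduction passes through two auxiliary problems.

**Definition 3.1.** A *grid* of order $t$ over the alphabet $[q]$ specifies a non-empty subset of $[q]^t$ for each of the $t$ rows and $t$ columns of a matrix. Members of these sets are *valid*. A matrix is *row-valid* if all its rows are valid, and *column-valid* if all its columns are. The *defect* of the grid is the least number of cells in which a row-valid and a column-valid matrix differ. The grid is *solvable* if its defect is zero.

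Let $E_G(t)$ be the infimum of all $c\ge1$ such that solvability can be decided in time $O_t((q^t)^c)$. Whenever a reduction produces a row or column with no valid content, we treat the grid as unsolvable.

**Example 3.2.** Let $t=q=2$, and let $(1,2)$ be the only valid content of every row and column. The only row-valid matrix is the transpose of the only column-valid one, and the defect is $2$.

**Definition 3.3.** A *sum system* with parameters $(s,k,w,D)$ has variables $x_1,\dots,x_s$ ranging over $\mathbb Q^w$ and $k$ *tests* $(S_i,A_i)$. Here $S_i\subseteq[s]$, and $A_i$ is a non-empty set of integer vectors whose entries have absolute value at most $|S_i|D$. An assignment *passes* the test if $\sum_{j\in S_i}x_j\in A_i$. The system is *satisfiable* if some assignment with integer entries in $[-D,D]$ passes all tests.

Because assignments may be rational, a single inhabitant can simulate a test.

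**Lemma 3.4.** *Given a sum system, put $Q=2k\cdot k!\,sD+1$. One can construct an ARH instance with one inhabitant per test and $n=k+2sQ^w$ vertices, in time $n^{O(1)}$, such that:*

1. *if the system is satisfiable, there is an inhabitant-respecting housing;*
2. *for every housing, some rational assignment passes all tests whose inhabitants are satisfied.*

*Proof.* Add $D$ to all entries of the variables and $|S_i|D$ to all entries of the vectors in $A_i$. The latter now lie in $[0,2sD]$. For $z\in\mathbb Z^w$, let $\operatorname{val}(z)=\sum_l z_lQ^{l-1}$.

Create a block of $Q^w$ empty vertices for each variable. The inhabitant of test $i$ is adjacent to the blocks indexed by $S_i$ and approves $\operatorname{val}(A_i)$. Add $sQ^w$ isolated empty vertices and set $|R|=sQ^w$. For (1), house $\operatorname{val}(x_j)$ refugees in block $j$ and the rest on isolated vertices.

For (2), let a housing put $n_j$ refugees in block $j$ and satisfy the inhabitants in $H\subseteq[k]$. For $i\in H$, choose $a_i\in A_i$ with $\operatorname{val}(a_i)=\sum_{j\in S_i}n_j$. The equations $\sum_{j\in S_i}x_j=a_i$, $i\in H$, have a rational solution provided that every dependency $\sum_{i\in H}\mu_i\mathbf 1_{S_i}=0$ satisfies $\sum_{i\in H}\mu_ia_i=0$.

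By Cramer's rule, the dependencies are spanned by integer vectors $\mu$ with $|\mu_i|\le k!$. For such a vector, $z=\sum_i\mu_ia_i$ has $\operatorname{val}(z)=0$ and $\|z\|_\infty<Q$. The first non-zero entry of $z$ would be divisible by $Q$, so $z=0$. ∎

Let $t$ be a power of two and $\Gamma=\mathbb F_2^{\log t}$. The characters $\chi_a(\alpha)=(-1)^{a\cdot\alpha}$, $a\in\Gamma$, form an orthogonal basis of $\mathbb Q^\Gamma$. For $B\subseteq\Gamma$, let $V_B$ be the span of $\{\chi_a:a\in B\}$. The next lemma will limit the damage that a few failed tests can do.

**Lemma 3.5.** *In time $2^{O(t)}$ one can compute integers $\rho_\alpha\in[4^t]$, $\alpha\in\Gamma$, with the following property. For all $B\subseteq\Gamma$ and $\varphi,\varphi'\in V_B$, at most $2|B|$ points $\alpha$ satisfy $\varphi'(\alpha)=\rho_\alpha\varphi(\alpha)\ne0$.*

*Proof.* Order $\Gamma$ and choose the numbers one at a time. For a set $J$ of points already treated, let
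$$W_{B,J}=\{(\psi,\psi')\in V_B^2:\ \psi'(\gamma)=\rho_\gamma\psi(\gamma)\text{ for all }\gamma\in J\}.$$
Let $\alpha$ be the next point. If $\psi(\alpha)$ does not vanish identically on $W_{B,J}$, then at most one number $\rho$ makes $\psi'(\alpha)-\rho\psi(\alpha)$ vanish there. There are fewer than $4^t$ pairs $(B,J)$, so we can choose $\rho_\alpha\in[4^t]$ different from all these numbers.

Now let $\alpha_1<\dots<\alpha_u$ be the points in the statement, and put $J_l=\{\alpha_1,\dots,\alpha_l\}$. The pair $(\varphi,\varphi')$ lies in $W_{B,J_{l-1}}$ and has $\varphi(\alpha_l)\ne0$. Hence $W_{B,J_l}\subsetneq W_{B,J_{l-1}}$ for every $l\in[u]$, and $u\le\dim V_B^2=2|B|$. ∎

We can now compare $t^2$ cells with $O(t)$ tests.

**Lemma 3.6.** *Let $t$ be a power of two. A grid of order $t$ over $[q]$ with defect $\mu$ can be turned, in time $(4^tq)^{O(t)}$, into a sum system with parameters $(2t,6t,2t,4^tq)$. If $\mu=0$, the system is satisfiable. Every rational assignment fails at least $\mu/(2t)$ tests.*

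*Proof.* Index rows and columns by $\Gamma$. There is a variable $x_\alpha$ for each row and a variable $y_\beta$ for each column, with coordinates indexed by $\Gamma\times[2]$. The rows of a matrix $X$ and the columns of a matrix $Y$ are encoded by
$$\begin{aligned}
x_\alpha(j,1)&=X(\alpha,\alpha+j), & x_\alpha(j,2)&=\rho_\alpha X(\alpha,\alpha+j),\\
y_\beta(j,1)&=-Y(\beta+j,\beta), & y_\beta(j,2)&=-\rho_{\beta+j}Y(\beta+j,\beta).
\end{aligned}$$

There are $2t$ *line tests*. Each requires one variable to encode a valid content of its row or column.

There are also $4t$ *parity tests*, one for each $(a,b,b')\in\Gamma\times\mathbb F_2\times\mathbb F_2$. Such a test considers the sum
$$\sum_{\alpha:\,a\cdot\alpha=b}x_\alpha+\sum_{\beta:\,a\cdot\beta=b'}y_\beta. \tag{1}$$
It accepts the integer vectors in the permitted range whose coordinates $(j,1)$ and $(j,2)$ vanish whenever $a\cdot j=b+b'$.

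Given any assignment, define $\varphi_{j,i}(\alpha)=x_\alpha(j,i)+y_{\alpha+j}(j,i)$. If $a\cdot j=b+b'$, then $\alpha\mapsto\alpha+j$ is a bijection between the two index sets in (1). Coordinate $(j,i)$ of (1) then equals
$$\sum_{\alpha:\,a\cdot\alpha=b}\varphi_{j,i}(\alpha). \tag{2}$$
If $\mu=0$, encode a solution $X=Y$. All $\varphi_{j,i}$ vanish, so all tests pass.

Now let an assignment fail $\nu_1$ line tests and $\nu_2$ parity tests. Let $B$ be the set of those $a$ for which some parity test fails, so $|B|\le\nu_2$. For $a\notin B$, the sum (2) is zero for all $b,j,i$, as we may take $b'=b+a\cdot j$. Thus $\varphi_{j,i}$ is orthogonal to $\chi_a$, and so $\varphi_{j,i}\in V_B$.

Decode the variables that pass their line tests, and fill the other lines with arbitrary valid contents. This gives a row-valid $X$ and a column-valid $Y$. At most $\nu_1t$ cells lie on a line whose test fails. Every other cell $(\alpha,\alpha+j)$ satisfies
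$$\varphi_{j,1}(\alpha)=(X-Y)(\alpha,\alpha+j),\qquad \varphi_{j,2}(\alpha)=\rho_\alpha\varphi_{j,1}(\alpha).$$
By Lemma 3.5, for each $j$ the matrices differ in at most $2\nu_2$ such cells. Therefore $\mu\le\nu_1t+2\nu_2t\le2t(\nu_1+\nu_2)$. ∎

Lemmas 3.4 and 3.6 turn a grid into an equivalent ARH instance with $6t$ inhabitants and $O_t(q^{2t})$ vertices. The exponent of the construction time is an absolute constant, which gives the following.

**Corollary 3.7.** *If $t$ is a power of two, then $E_G(t)\le2E_H(6t)+O(1)$.*

Next, we show that grids express balanced partitioning.

**Lemma 3.8.** *Fix a power of two $t\ge2$. Let $|U|=N>2t^4$, and let $\mathcal F_1,\dots,\mathcal F_t$ be families of subsets of $U$, each subset of size at most $2N/t$. In time $(et)^{3(E_G(t)+1)N/t}N^{O_t(1)}$ one can decide whether some sets $F_i\in\mathcal F_i$, $i\in[t]$, partition $U$.*

*Proof.* Embed $U$ in $\mathbb F_2^{\lceil\log N\rceil}$ and try all $N^{O_t(1)}$ affine maps to $\mathbb F_2^{\log t}$. The fibers of a map partition $U$ into sets $U_1,\dots,U_t$. Put $b=3N/t^2$.

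Suppose that a solution $F_1,\dots,F_t$ exists. A random affine map has uniform, pairwise independent values. Thus $|F_i\cap U_j|$ has mean and variance at most $2N/t^2$. By Chebyshev's inequality, it exceeds $b$ with probability at most $2t^2/N<1/t^2$. Some map therefore has $|F_i\cap U_j|\le b$ for all $i,j$, and hence $|U_j|\le tb$ for all $j$.

Discard every map that has a fiber larger than $tb$. For the others, the number of subsets of $U_j$ of size at most $b$ is at most $t^b(1+1/t)^{tb}\le(et)^b$. Name these subsets by symbols from $[q]$, where $q=\lfloor(et)^b\rfloor$.

Row $i$ is valid if it names $(F\cap U_j)_{j\in[t]}$ for some $F\in\mathcal F_i$. Column $j$ is valid if the sets it names partition $U_j$. Every solution of such a grid yields the required partition, and the converse holds for the map found above. Finally, $q^t\le(et)^{3N/t}$. ∎

**Theorem 3.9.** *Under Hypothesis A, $E_H(k)=\Omega(k/\log k)$. In particular, ARH then has no algorithm with running time $f(k)n^{o(k/\log k)}$ for any function $f$, where $k$ is the number of inhabitants or the vertex cover number.*

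*Proof.* Fix a power of two $t\ge2$ and let $N>2t^4$. We reduce each problem in Hypothesis A to polynomially many instances of Lemma 3.8.

A Hamiltonian cycle can be cut into $t$ non-empty paths with at most $2N/t$ vertices each. Guess their first and last vertices, and check that the $t$ connecting arcs exist. Let $\mathcal F_i$ consist of the vertex sets of all paths with the $i$-th pair of endpoints and at most $2N/t$ vertices. A partition exists for some guess exactly when the digraph is Hamiltonian.

For Set Cover with budget $b\le N$, guess $b_0\le t$ sets, with union $L$, and non-negative integers $b_1,\dots,b_t$ with $b_0+\dots+b_t\le b$. Let $\mathcal F_i$ consist of the sets $F$ of size at most $2N/t$ such that $F\setminus L$ can be covered by at most $b_i$ input sets. Any resulting partition gives a cover within the budget.

Conversely, take such a cover and assign each element to one of its sets that contains it. Fewer than $t$ sets receive more than $N/t$ elements. Guess these sets and split the elements assigned to them into singletons. The universe is now divided into pieces of size at most $N/t$. Put each piece into the currently smallest of $t$ groups. Every group ends with at most $2N/t$ elements, and the groups form the required partition for suitable $b_i$.

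In both cases, the usual dynamic program over subsets computes the families. It visits only the at most $(et)^{2N/t}$ sets of size at most $2N/t$. Lemma 3.8 and Hypothesis A now give
$$3(E_G(t)+1)\log(et)/t\ge\sigma .$$
Take $t$ to be the largest power of two with $6t\le k$. The theorem follows from Corollary 3.7 and the monotonicity of $E_H$. ∎

We turn to the algorithm. Its first step eliminates the topology.

**Lemma 3.10.** *For every $k$ there is an integer $C\ge1$ such that ARH with $k$ inhabitants reduces, in time $O_k(n)$, to a disjunction of $O_k(1)$ questions of the following form. Given lists $A_1,\dots,A_k\subseteq[n]_0$ and at most $2k+2$ integer inequalities $\lambda\cdot z\ge\theta$ with $\|\lambda\|_1\le C$, does some $z\in A_1\times\dots\times A_k$ satisfy them all?*

*Proof.* Group the empty vertices into at most $2^k$ types according to their occupied neighbors. Let $u_\tau$ be the number of vertices of type $\tau$. Let $B$ be the inhabitant–type incidence matrix with an all-ones row appended. We seek an integer vector $0\le x\le u$ with $Bx=(z,|R|)$, where every $z_i$ is approved by inhabitant $i$.

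Put $\Delta=(k+1)!$, and call $\tau$ *free* if $\Delta\le x_\tau\le u_\tau-\Delta$. In the lexicographically least solution $x$, the columns of the free types are independent. Otherwise, Cramer's rule gives a non-zero integer vector $v$ supported on the free types with $Bv=0$ and $\|v\|_\infty\le\Delta$. Both $x+v$ and $x-v$ would be solutions, and one of them precedes $x$.

Guess the set $S$ of free types and, for every other type, one of its at most $2\Delta$ possible values. Keep the guess if the columns of $B_S$ are independent. We must now solve $B_Sy=(z,|R|)-b$ in integers $0\le y\le u_S$, where $b$ is known.

Choose a non-singular $|S|\times|S|$ submatrix of $B_S$, and let $d\le\Delta$ be the absolute value of its determinant ($d=1$ if $S=\emptyset$). Its rows determine a unique candidate $y$. The vector $dy$ is an integer affine function of $z$ whose linear coefficients are bounded in terms of $k$.

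Integrality of $y$ depends only on $z\bmod d$. We guess a residue vector that makes $y$ integral and filter the lists accordingly. The bounds on $y$ give $2|S|$ inequalities in $z$, and the remaining equations give $2(k+1-|S|)$ more. ∎

The second step replaces inequalities by equations on digits. For a base $q\ge2$, let $z[l]$ be the vector of the $l$-th base-$q$ digits of the entries of $z$, counted from $l=0$.

**Lemma 3.11.** *Let $w\ge1$. The set of $z\in[q^w-1]_0^k$ that satisfy the inequalities of Lemma 3.10 is a union of $2^{O_k(w)}q^{2k+2}$ sets, each defined by $O_k(w)$ equations*
$$\lambda\cdot z[l]=b,\qquad \|\lambda\|_1\le C,\quad |b|\le Cq .$$
*These systems can be listed within the same bound, up to a factor polylogarithmic in $nq^w$.*

*Proof.* Consider one inequality $\lambda\cdot z\ge\theta$. Put $s_l=\lambda\cdot\lfloor z/q^l\rfloor$, with rounding taken entrywise. Then
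$$s_w=0,\qquad s_l-qs_{l+1}=\lambda\cdot z[l]\in[-Cq,Cq],\qquad |s_l-\lambda\cdot z/q^l|\le C .$$
If $z$ satisfies the inequality, then $s_l\ge\theta/q^l-C$ for all $l$. Let $m$ be the largest $l\le w$ with $s_l>\theta/q^l+C$, or let $m=0$ if there is none. For each $l>m$, the integer $s_l$ is within $C$ of $\theta/q^l$. If $m<w$, then $s_m$ is within $Cq$ of $qs_{m+1}$.

List the at most $(w+1)(2C+1)^w(2Cq+1)$ integer sequences $(s_w=0,\dots,s_m)$ that meet these restrictions. Keep a sequence if $|s_l-qs_{l+1}|\le Cq$ for $m\le l<w$, and either $s_m>\theta/q^m+C$, or $m=0$ and $s_0\ge\theta$.

Every solution $z$ produces a kept sequence, and every $z$ that produces a kept sequence is a solution. Producing a given sequence is equivalent to the equations $\lambda\cdot z[l]=s_l-qs_{l+1}$ for $m\le l<w$. It remains to choose one kept sequence for each inequality. ∎

The third step solves a linear system over three lists by matrix multiplication.

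**Lemma 3.12.** *Fix $\varepsilon>0$. Let $p$ be a prime, $K=p^r$, and $X_1,X_2,X_3\subseteq\mathbb F_p^r$. Given a system $M_1v_1+M_2v_2+M_3v_3=b$ of $O(r)$ equations over $\mathbb F_p$, one can decide in time $O(3^rK^{\omega/2+\varepsilon})$ whether it has a solution with all $v_i\in X_i$.*

*Proof.* If the system is inconsistent, answer no. Otherwise, translate the lists by one of its solutions, so that $b=0$. Put $U_i=\operatorname{im}M_i$ and $Y_i=M_iX_i$. We ask whether $Y_1\times Y_2\times Y_3$ meets
$$L=\{y\in U_1\times U_2\times U_3:\ y_1+y_2+y_3=0\}.$$

Read indices modulo $3$. Let $W=U_1\cap U_2\cap U_3$, and choose $P_i$ with $U_{i-1}\cap U_i=W\oplus P_i$. Define the subspace
$$L_0=\{(a_i-a_{i+1}+w_i)_{i\in[3]}:\ a_i\in P_i,\ w_i\in W,\ w_1+w_2+w_3=0\}\subseteq L .$$
It contains every member of $L$ that has a zero component. For example, if $(0,y,-y)\in L$, then $y\in U_2\cap U_3$, so $y=w-a_3$ with $w\in W$ and $a_3\in P_3$. We then take $a_1=a_2=0$ and $(w_1,w_2,w_3)=(0,w,-w)$.

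Choose $Z$ with $L=L_0\oplus Z$. We claim that
$$|Z|\,|W|\,|P_i|\,|P_{i+1}|\le|U_i|\le K. \tag{3}$$
By symmetry, it suffices to show that $(\xi,w,a_1,a_2)\mapsto\xi_1+a_1-a_2+w$ is injective on $Z\times W\times P_1\times P_2$. Suppose that the value is zero. Then $\xi+(a_1-a_2+w,\ a_2-w,\ -a_1)$ has first component zero and so lies in $L_0$. The added triple lies in $L_0$ as well, whence $\xi=0$. Now $a_1=a_2-w\in U_2$, so $a_1\in P_1\cap W=\{0\}$. Finally, $a_2=w\in P_2\cap W=\{0\}$.

Fix a basis of $W$. Let $c(w)$ be the integer whose base-$3p$ digits are the coordinates of $w$, taken in $[p-1]_0$. For each $\xi\in Z$, define $P_i\times P_{i+1}$ matrices over $\mathbb Z[\zeta]$ by
$$T_i(a,a')=\sum_{w\in W:\ \xi_i+a-a'+w\in Y_i}\zeta^{c(w)} .$$
Adding three numbers $c(w)$ causes no carry, and all coefficients are non-negative. So the answer is yes exactly when, for some $\xi$, the trace of $T_1T_2T_3$ contains a power of $\zeta$ whose exponent has all base-$3p$ digits divisible by $p$.

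The entries have degree below $3^r|W|$. Let $m_1\le m_2\le m_3$ be the sizes of $P_1,P_2,P_3$ in sorted order. We compute $T_1T_2$ by $m_2m_3/m_1^2$ products of $m_1\times m_1$ blocks, and then the trace by at most $m_2m_3$ polynomial products. By (3), $m_1\le\sqrt K$. Up to factors polylogarithmic in $K$, the total time, including the construction of the matrices, is
$$K+|Z|\cdot m_2m_3\,m_1^{\omega-2+\varepsilon}\cdot3^r|W|\ \le\ K+3^rK^{(\omega+\varepsilon)/2}.\qquad ∎$$

**Theorem 3.13.** *For all fixed $k\ge1$ and $\varepsilon>0$, ARH can be solved in time $O(n^{(\omega/2)\lceil k/3\rceil+\varepsilon})$ on instances with at most $k$ inhabitants, and on instances with vertex cover number at most $k$.*

*Proof.* By Section 2.3, it suffices to treat the first case. Put $\kappa=\lceil k/3\rceil$ and add isolated inhabitants approving $\{0\}$ until there are exactly $3\kappa$ inhabitants.

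Apply Lemma 3.10, and then Lemma 3.11 with $w=\lceil\sqrt{\log(n+1)}\rceil$ and $q=2^w$. We have $n<q^w\le(n+1)4^w$, and we obtain $2^{O_k(w)}=n^{o(1)}$ systems of equations on digits.

Choose a prime $p$ with $2Cq<p\le4Cq$. The two sides of any of these equations differ by less than $p$, so the equation holds over $\mathbb Z$ exactly when it holds modulo $p$.

Split the inhabitants into three groups of size $\kappa$ and put $r=\kappa w$. Let $X_i\subseteq\mathbb F_p^r$ consist of the digit strings of all tuples in the product of the lists of group $i$. Since $p^r=n^{\kappa+o(1)}$ and $3^r=n^{o(1)}$, Lemma 3.12, applied with $\varepsilon/(2\kappa)$, gives the stated time. ∎

The same tools show that passing through grids loses only a constant factor in the exponent.

**Theorem 3.14.** $E_H(k)=\Theta(E_G(k))$.

*Proof.* Pad an ARH instance to exactly $k$ inhabitants. Apply Lemmas 3.10 and 3.11 with $w=k$ and $q=\lceil(n+1)^{1/k}\rceil$. This gives $O_k(n^4)$ systems. Each is a grid of order $k$: row $i$ must spell a member of $A_i$, and column $l$ must satisfy the equations on $z[l]$. As $q^k=O_k(n)$, we get $E_H(k)\le E_G(k)+4$.

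Conversely, let $k\ge6$ and choose a power of two $t$ with $6t\le k<12t$. Pad a grid of order $k$ to order $12t$ with a fixed symbol, and merge each $12\times12$ block of cells into one cell. The result is an equivalent grid of order $t$ with alphabet size $q^{144}$, and $q^{144t}\le(q^k)^{24}$. By Corollary 3.7, $E_G(k)\le48E_H(k)+O(1)$. Both exponents are at least $1$, so the additive constants can be absorbed. ∎

## 4 Partially Respected Preferences

One might hope to save time by satisfying only a few percent of the inhabitants. Lemma 3.6 turns a large defect into a small constant fraction of failed tests. We first amplify this fraction.

**Lemma 4.1.** *For all fixed $\delta,\varepsilon\in(0,1)$ there are integers $r,C$ with the following property. A sum system with parameters $(s,k,w,D)$ can be turned, in time $2^{O(k\log k)}(2sD)^{O(w)}$, into one with parameters $(rs,Ck,rw,D)$. Satisfiability is preserved. If every rational assignment fails at least $\delta k$ old tests, then every rational assignment passes at most $\varepsilon Ck$ new tests.*

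*Proof.* Choose positive integers $p,m$ with $2^{-p}+p/\sqrt m\le\varepsilon/2$, and put $g=(2m+1)p$. Choose $r$ so that a binomial variable with parameters $r,\delta$ is below $g$ with probability at most $\varepsilon/4$. Put $k'=\lceil8r/\varepsilon^2\rceil k$.

There is a list of $k'$ tuples $(i_1,\dots,i_r)\in[k]^r$ with this property: for all $B_1,\dots,B_r\subseteq[k]$ of size at least $\delta k$, all but at most $\varepsilon k'/2$ tuples have at least $g$ positions $c$ with $i_c\in B_c$. Indeed, by Hoeffding's inequality a random list fails for given sets with probability at most $e^{-\varepsilon^2k'/8}<2^{-rk}$. We find such a list by exhaustive search.

The new variables are $x_j^c$ for $j\in[s]$ and $c\in[r]$. Each consists of $r$ blocks of $w$ coordinates. For every listed tuple and every $T\subseteq[r]$, we test the sum $\sum_{c\in T}\sum_{j\in S_{i_c}}x_j^c$. Its $c$-th block must lie in $A_{i_c}$ if $c\in T$, and must be zero otherwise. This gives $2^rk'$ tests. A satisfying assignment extends by putting $x_j$ in block $c$ of $x_j^c$ and zeros elsewhere.

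Now take any rational assignment. For each $c$, the $c$-th blocks of $x_1^c,\dots,x_s^c$ form an assignment of the old system. Let $B_c$ be the set of tests that it fails. Fix a tuple with at least $g$ *bad* positions, meaning positions $c$ with $i_c\in B_c$. It suffices to show that the test for a uniformly random $T$ passes with probability at most $\varepsilon/2$.

Let $\Phi_{c,d}$ be block $c$ of $\sum_{j\in S_{i_d}}x_j^d$. Thus $\Phi_{c,c}\notin A_{i_c}$ for bad $c$. Put
$$J_c=\{d\ne c:\Phi_{c,d}\ne0\},\qquad \theta_c=\sum_{d\in T\cap J_c}\Phi_{c,d}.$$

Suppose first that $p$ positions $c$ have $|J_c|\ge m$. The test passes only if $T$ contains all of them or $\theta_c=0$ for one of them. By Theorem 2.2, this has probability at most $2^{-p}+p/\sqrt m$.

Otherwise, at least $2mp$ bad positions have $|J_c|<m$. Join two of them, $c$ and $d$, if $d\in J_c$ or $c\in J_d$. Every subgraph of this graph has average degree at most $2m-2$, so there is an independent set $H$ of size $p$. Condition on $T\setminus H$, which determines $\theta_c$ for all $c\in H$. If $\theta_c\ne0$, passing requires $c\in T$. If $\theta_c=0$, passing requires $c\notin T$, because $c$ is bad. Hence the test passes with probability at most $2^{-p}$. ∎

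**Theorem 4.2.** *Assume Hypothesis B, and fix $\varepsilon,\delta\in(0,1)$ and $c\ge1$. No algorithm with running time $2^{k^c}n^{O(k^{1-\delta})}$ distinguishes yes-instances of ARH with $k$ inhabitants from instances in which every housing satisfies at most $\varepsilon k$ inhabitants.*

*Proof.* Apply Theorem 2.1 to a formula with $M$ clauses, obtaining a formula with $N$ variables. Let $t$ be the largest power of two with $t^{d+2c+4}\le N$.

Split the clauses evenly into $t$ groups, so that each group contains $O(N/t)$ occurrences of variables. The *profile* of a variable is the multiset of groups in which it occurs. There are at most $(t+1)^d$ profiles. Distribute the variables of each profile evenly among $t$ variable groups. The variables of group $i$ then have at most
$$\ell=O(N/t^2)+d(t+1)^d=O(N/t^2)$$
occurrences in clause group $j$.

Define a grid of order $t$ with alphabet $\{0,1\}^\ell$. Cell $(i,j)$ stores a truth value for each of these occurrences. A row is valid if all occurrences of the same variable agree. A column is valid if each of its clauses has a true literal.

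A satisfying assignment gives a solution of the grid. Conversely, a row-valid matrix that differs from a column-valid one in $\mu$ cells defines an assignment violating at most $\mu\ell$ clauses. An unsatisfiable input therefore gives defect at least $\eta N/\ell=\Omega(t^2)$.

In the unsatisfiable case, Lemma 3.6 yields a system in which every assignment fails a constant fraction of the tests. Lemmas 4.1 and 3.4 then give an ARH instance with the gap in the statement, where $k=\Theta(t)$ and
$$\log n=O(t^2\log t+t\ell)=O(N/t).$$
The construction takes time $2^{O(N/t)}$, and the assumed algorithm takes time $2^{O(\sqrt N+N/t^\delta)}$. Since $t=N^{\Omega(1)}$ and $N\le M\operatorname{polylog}M$, this contradicts Hypothesis B. ∎

## 5 Diversity Preferences

In the diversity model of [4], agents have types. Each agent approves a set of *palettes*, which are vectors giving the fraction of each type among the neighboring agents. An agent without neighbors sees the zero palette. Our lower bound needs only two types.

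**Corollary 5.1.** *Under Hypothesis A, Diversity Refugees Housing with two types and $k$ inhabitants has no algorithm with running time $f(k)n^{o(k/\log k)}$ for any function $f$.*

*Proof.* Take an ARH instance with $k\ge2$ inhabitants and no edges between empty vertices. Make the occupied vertices a clique. Inhabitants have the first type and refugees the second. Refugees approve $(0,0)$ and $(1,0)$, the only palettes they can see. An inhabitant with $a$ neighboring refugees sees $\bigl(\frac{k-1}{k-1+a},\frac a{k-1+a}\bigr)$. This palette determines $a$, so her approval set translates exactly. Now apply Theorem 3.9. ∎

## 6 Conclusions

The exponent of ARH with $k$ inhabitants, or with vertex cover number $k$, is at most $\omega k/6+O(1)$. Under Hypothesis A it is $\Omega(k/\log k)$. By Theorem 3.14, determining its order of growth is the same as determining that of $E_G(k)$.

The main open question is whether $E_H(k)=o(k)$. The grid in the proof of Theorem 4.2, taken with constant $t$, shows that such a bound would itself give subexponential algorithms for 3-SAT with bounded occurrences. It is therefore natural to ask whether the methods of [5] extend to grids with arbitrary lists. It also remains open whether the bound $\sqrt k$ can be improved from the hardness of Clique alone.
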